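# The Optimal Tradeoff between Error and Confidence in the Modified Bernoulli Model

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A classifier can be accurate after very few training examples, provided that each example carries many weakly informative features. Schmidt et al. [1] studied this effect in a Bernoulli model inspired by nearly binary images. Collins, Li and Li [2] extended the model by giving each of the $d$ features its own bias $\tau_j\in[\epsilon,1/2]$. Their main theorem concerns the *averaged classifier*, whose weight vector is the mean of the $n$ signed training examples. It states that

$$\text{error}\le\exp\Big(-\frac{2\epsilon^2(\sum_j\tau_j)^2}{d}\Big)\quad\text{with probability at least}\quad 1-\exp\Big(-\frac{n(\sum_j\tau_j)^2}{2d}\Big).\tag{1}$$

This guarantee has two exponents, one for the error and one for the confidence. The first does not improve with $n$, and a single nearly useless feature drives it to zero. Neither comes with a converse. In this paper we answer the question:

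*Given $n$ samples and a confidence exponent, what is the best error exponent that any learner can guarantee?*

We determine the answer exactly for every $n$, and show that a linear classifier attains it in every dimension. The same formula gives the best $\ell_\infty$-robust error exponent of linear classifiers.

**Roadmap.** Section 2 reviews earlier work. Section 3.1 sets up the model, and Section 3.2 states the optimal tradeoff (Theorem 1).

In Section 3.3 we return to the averaged classifier. We give a closed-form bound that implies (1), needs no $\epsilon$, and improves with $n$ (Theorem 2). At subexponential confidence, no learner beats its exponent by more than a factor $1+14/\sqrt n$ (Theorem 3).

In Section 3.4 we solve for the optimal weights when only a lower bound on the biases is known (Theorem 4). Under attack they exhibit an exact threshold. All proofs are in the appendices.

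## 2 Learning from Independent Features

**Known biases.** If the parameters are given, the best classifier is a majority vote with log-odds weights. Its error has been analyzed by Berend and Kontorovich [3], Gao, Lu and Zhou [4], and Kontorovich and Avital [5]. Its exponent is the Chernoff information $-\frac12\sum_j\log(1-4\tau_j^2)$.

**Estimated biases.** The closest results that we know of are in [3, Section 4], which studies rules whose weights are functions of the per-feature counts. For the averaged classifier, equation (26) there bounds the expected error by

$$\exp\big(-8\|\tau\|_2^4/d\big).\tag{2}$$

This removes $\epsilon$, but still does not depend on $n$. The guarantee in [3, Theorem 9] for plug-in log-odds weights requires $n$ to be at least of order $\log(d/\delta)$, where $\delta$ is the failure probability. Our results also cover a fixed $n$ with $d$ large, where no individual bias can be estimated accurately.

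**Other models.** For Gaussian mixtures with separation $\Delta$, Ndaoud [6] showed that the minimax expected error for large $n$ is governed by the ratio $\Delta^4/(\Delta^2+d/n)$. The quantity $dr^2$ in Section 3.3 is a Bernoulli counterpart of this ratio. Minimax tradeoffs between accuracy and confidence were studied in [7] for nonparametric classes, with exponents determined up to constants.

**Robustness.** Schmidt et al. [1] proved a lower bound for robust linear classifiers by showing that the learner remains uncertain about every coordinate. We combine this idea with classical exponential tilting. In Gaussian models with known mean, optimal $\ell_\infty$-robust weights are known to be soft-thresholded [8].

## 3 Optimal Classifiers for the Bernoulli Model

### 3.1 Features with unknown correlations

**Definition 1** (Modified Bernoulli model [2])**.** *Fix $\theta^*\in\{\pm1\}^d$ and $\tau\in[0,1/2]^d$, and put $\mu_j:=2\tau_j\theta^*_j$. An example is $(x,y)=(yu,y)$, where $y$ is a uniform sign and $u_1,\dots,u_d$ are signs with $\mathbb Eu_j=\mu_j$, all independent.*

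From $n$ independent examples we form $S:=\sum_i y^{(i)}x^{(i)}$. The averaged classifier has weights $z:=S/n$. Let $b_\nu$ be the law of a sum $K$ of $n$ independent signs of mean $\nu$, and let $\mathbb E_\nu$ denote expectation under it. Thus $S_j\sim b_{\mu_j}$, with values in $\mathcal K:=\{-n,-n+2,\dots,n\}$.

Fix an attack radius $\alpha\in[0,1)$. The error of the linear classifier with weights $v$ is

$$\operatorname{err}(v):=\mathbb P\big[\exists\,\|\Delta\|_\infty\le\alpha:\ y\langle v,x+\Delta\rangle\le0\big]=\mathbb P\big[\langle v,u\rangle\le\alpha\|v\|_1\big].$$

When $\alpha=0$, a *learner* is any randomized map from samples to classifiers $f$, linear or not, and $\operatorname{err}(f)=\mathbb P[f(x)\ne y]$. When $\alpha>0$ we require linear outputs, since otherwise rounding the input undoes the attack [1].

For fixed $a,\sigma\in[0,1)$ and $p>0$, we consider the class

$$\Theta_d:=\Big\{\mu\in[-1,1]^d:\ \min_j|\mu_j|\ge a,\quad \frac1d\sum_j|\mu_j|^p\ge\sigma\Big\}.$$

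The information used in (1) corresponds to $a=2\epsilon$, $p=1$ and $\sigma=\frac2d\sum_j\tau_j$. Let $R_d(\delta)$ be the infimum of all $\rho$ such that some learner, for every $\mu\in\Theta_d$, has error at most $\rho$ with probability at least $1-\delta$.

### 3.2 The Optimal Tradeoff

Define

$$M_\nu(t):=\cosh t-\nu\sinh t,\qquad \phi_\nu(t):=-\log M_\nu(t)-\alpha|t|.$$

Note that $M_{\mu_j}(t)=\mathbb Ee^{-tu_j}$. For $B\ge0$ and an odd function $w:\mathcal K\to\mathbb R$, set

$$V(w,B):=\sup_{\gamma>0,\ \lambda\ge0}\ \min_{a\le\nu\le1}\Big\{-\frac{B+\log\mathbb E_\nu e^{-\gamma\phi_\nu(w(K))}}{\gamma}+\lambda(\sigma-\nu^p)\Big\},\tag{3}$$

and let $A(B):=\sup_wV(w,B)$.

**Theorem 1.** *Fix $n\ge1$, the radius $\alpha$, the class parameters $a,\sigma,p$, and $B\ge0$.*

*(i) The supremum $A(B)$ is finite and is attained by some $w_B$. For every $d$ and every $\mu\in\Theta_d$, the linear classifier with weights $v_j=w_B(S_j)$ satisfies*

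$$\operatorname{err}(v)\le e^{-dA(B)}\quad\text{with probability at least}\quad1-e^{-dB}.$$

*(ii) No learner has a better exponent: if $\delta_d\to0$ and $\frac1d\log(1/\delta_d)\to B$, then*

$$\lim_{d\to\infty}-\frac1d\log R_d(\delta_d)=A(B).$$

*Proof.* See Appendix A. $\square$

So Theorem 1 is the best statement of the form (1), at the level of exponents. The proof shows that $V(\cdot,B)$ is concave. Finding the optimal classifier is therefore a concave maximization in $\lceil n/2\rceil$ variables, whatever the dimension.

### 3.3 Standard Classification

In this subsection $\alpha=0$. The averaged classifier needs no knowledge of the class, so it is natural to ask how close to optimal it is. For $\tau\neq0$, put

$$s:=\frac{4\|\tau\|_2^2}{d},\qquad r^2:=\frac{ns^2}{1+(n-1)s},\qquad H:=-\tfrac12\log(1-r^2).\tag{4}$$

As $n$ grows from $1$ to $\infty$, $r^2$ increases from $s^2$ to $s$.

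**Theorem 2.** *Let $n,d\ge1$ and $\tau\ne0$ be arbitrary.*

*(i) Let $\eta\in(0,1)$ and $\delta:=\exp(-2n\eta^2\|\tau\|_2^2)$. Then*

$$\operatorname{err}(z)\le\big(1-(1-\eta)^2s^2\big)^{d/2}\quad\text{with probability at least }1-\delta,\tag{5}$$

$$\operatorname{err}(z)\le\Big(1-\Big(\frac{1-\eta}{1+2\eta}\Big)^2r^2\Big)^{d/2}\quad\text{with probability at least }1-2\delta.\tag{6}$$

*(ii) Let $\rho_t(\nu):=\frac{1+\nu}2M_\nu(t)^n+\frac{1-\nu}2M_\nu(-t)^n$. Then*

$$\mathbb E\operatorname{err}(z)\le\Big(\inf_{t>0}\rho_t(\sqrt s)\Big)^d.$$

*For each $n$ and $s$, no smaller base is valid for all $d$ and all $\tau$ with this value of $s$.*

*Proof.* See Appendix B. $\square$

At $\eta=1/2$, (5) gives error at most $\exp(-2\|\tau\|_2^4/d)$ with failure probability at most $\exp(-n\|\tau\|_2^2/2)$. This implies (1), because $\|\tau\|_2^2\ge\epsilon\sum_j\tau_j$ and $\|\tau\|_2^2\ge(\sum_j\tau_j)^2/d$. It also avoids the step from (19) to (20) in [2], which tacitly treats the learned weights as nonnegative. Part (ii) is the sharp form of (2) for every $n$.

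**Theorem 3.** *Let $a=0$, $p=2$ and $\sigma=s\in(0,1)$, and define $r$ and $H$ from $s$ by (4). Then*

$$H\le A(0)\le\min\Big\{\Big(1+\frac{14}{\sqrt n}\Big)H,\ \ H+\frac12\log\Big(1+\frac1n\Big)\Big\}.$$

*Moreover, $A(0)/H\to1$ as $s\to0$ for each fixed $n$.*

*Proof.* See Appendix C. $\square$

For example, take $n=100$ and all $\tau_j=0.05$. The error exponent per feature is $1.25\cdot10^{-5}$ in (1) and $5\cdot10^{-5}$ in (2), whereas $H\approx2.5\cdot10^{-3}$.

For $n\le2$ the averaged classifier is exactly optimal, for every class and every $B$. Indeed, every odd $w$ then has the form $w(k)=tk$. Since $\phi_\nu(x)\le\nu x$ by Jensen's inequality, (3) shows that $V(w,B)>0$ forces $t>0$. We see next that this optimality fails for every $n\ge3$.

### 3.4 Explicit Weights and Robust Classification

Suppose that we know only $|\mu_j|\ge a$, so that $\sigma=0$. This class contains the original model of [1]. If $\alpha\ge a$, then $\phi_a\le0$ and $A\equiv0$. So let $0\le\alpha<a$, and put $h:=\operatorname{artanh}a$.

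For $\gamma\ge0$ we define an odd function $w_\gamma$ on $\mathcal K$ as follows. For $k\ge0$, let $w_\gamma(k)=0$ if $a\tanh(hk)\le\alpha$. Otherwise, let $w_\gamma(k)$ be the unique $t\in(0,h-\operatorname{artanh}\alpha)$ with

$$\gamma\operatorname{artanh}(a\tanh t)+\frac12\log\frac{\tanh(h+t)+\alpha}{\tanh(h-t)-\alpha}=hk.\tag{7}$$

**Theorem 4.** *For this class,*

$$A(B)=\sup_{\gamma>0}\ -\frac{B+\log\mathbb E_ae^{-\gamma\phi_a(w_\gamma(K))}}{\gamma},\qquad A(0)=\mathbb E_a\,\phi_a(w_0(K)).$$

*We have $A(0)>0$ if and only if $n>\operatorname{artanh}(\alpha/a)/\operatorname{artanh}a$. When $\alpha=0$,*

$$w_0(k)=\tfrac12\operatorname{arsinh}\big(\sinh(2h)\tanh(hk)\big),$$

*and for every $n\ge3$ the averaged classifier has worst-case error exponent strictly less than $A(0)$.*

*Proof.* See Appendix D. $\square$

**Thresholding.** Collins, Li and Li observed experimentally that robust training discards weakly correlated features. The weights $w_\gamma$ do so exactly: feature $j$ receives weight zero if and only if $a\tanh(h|S_j|)\le\alpha$. The threshold depends on neither $d$ nor $\gamma$.

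## 4 Concluding Remarks and Future Directions

We have determined the optimal tradeoff between the error and confidence exponents in the modified Bernoulli model, for every sample size. A coordinatewise transformation of the sample average attains it. The plain average is nearly optimal when only $\|\tau\|_2$ is constrained, but it is not optimal in general.

**Future Directions.** Our upper bounds hold for every $d$, but the converse in Theorem 1 is asymptotic, with $n$ and the class fixed. The subexponential factors remain to be found. The optimal weights depend on the class and on $B$, and we do not know the price of adapting to these. Finally, our threshold describes minimax weights. We have not shown that adversarial training by gradient descent finds them.

## A Proof of Theorem 1

We use throughout that $\phi_\nu(t)$ is jointly continuous, is concave in $t$, and satisfies $\phi_{-\nu}(-t)=\phi_\nu(t)$.

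### A.1 A dual formula

The probability laws $Q$ of a pair $(\nu,K)\in[a,1]\times\mathcal K$ form a weakly compact convex set. Write $\pi_Q$ for the marginal of $\nu$, and define

$$D(Q):=\mathrm{KL}(Q\,\|\,\pi_Q\otimes b),\qquad G(Q,w):=\mathbb E_Q\,\phi_\nu(w(K)),\qquad J(Q):=\sup_{w\text{ odd}}G(Q,w).$$

Here $\pi\otimes b$ is the law under which $\nu\sim\pi$ and then $K\sim b_\nu$. The map $Q\mapsto\pi_Q\otimes b$ is affine and continuous, so $D$ is convex and lower semicontinuous. So is $J$, as a supremum of continuous affine functions. Hence

$$\mathcal Q_B:=\{Q:\ \mathbb E_Q\nu^p\ge\sigma,\ D(Q)\le B\}$$

is compact and convex.

Fix $\nu_0\in[a,1)$ with $\nu_0^p>\sigma$, and let $Q_0$ be the law with $\nu=\nu_0$ and $K\sim b_{\nu_0}$. Then $D(Q_0)=0$. The function $\phi_{\nu_0}$ is bounded above and tends to $-\infty$ in both directions, and $b_{\nu_0}$ has full support. Therefore

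$$J(Q_0)<\infty,\qquad G(Q_0,w)\to-\infty\quad\text{as }\|w\|\to\infty.\tag{8}$$

We claim that

$$V(w,B)=\min_{Q\in\mathcal Q_B}G(Q,w).\tag{9}$$

The Gibbs variational formula states that $\min_q\{\mathbb E_qf+\gamma^{-1}\mathrm{KL}(q\|b_\nu)\}=-\gamma^{-1}\log\mathbb E_\nu e^{-\gamma f}$. So the inner minimum in (3) equals

$$\min_Q\big\{G(Q,w)+\gamma^{-1}(D(Q)-B)+\lambda(\sigma-\mathbb E_Q\nu^p)\big\}.$$

Thus $V(w,B)$ is the Lagrange dual of the right side of (9). Excluding the multiplier $\gamma^{-1}=0$ does not change the supremum, because $D\ge0$. For $B>0$ the point $Q_0$ is strictly feasible, and (9) follows from Slater's condition.

For $B=0$, weak duality gives "$\le$". Also $V(w,0)\ge V(w,B')=\min_{\mathcal Q_{B'}}G(\cdot,w)$ for every $B'>0$. As $B'\downarrow0$ the minimizers have a limit point in $\mathcal Q_0$, which gives "$\ge$".

By (9), $V(\cdot,B)$ is concave, upper semicontinuous and at most $G(Q_0,\cdot)$. By (8), it attains a finite maximum. The function $G$ is continuous, affine in $Q$ and concave in $w$, and $\mathcal Q_B$ is compact and convex. Sion's minimax theorem [9] therefore gives

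$$A(B)=\min_{Q\in\mathcal Q_B}J(Q)\ \ge0.\tag{10}$$

Taking limit points of minimizers in (10) shows that $A$ is lower semicontinuous.

### A.2 Achievability

Let $w=w_B$ and $v_j=w(S_j)$. By Markov's inequality,

$$\operatorname{err}(v)\le e^{\alpha\|v\|_1}\prod_jM_{\mu_j}(v_j)=e^{-\Phi},\qquad\Phi:=\sum_j\phi_{\mu_j}(w(S_j)).$$

Fix $\gamma$ and $\lambda$, and let $V'$ be the inner minimum in (3). Since $w$ is odd, the law of the $j$-th summand of $\Phi$ depends only on $|\mu_j|$. Hence, for $\mu\in\Theta_d$,

$$\log\mathbb Ee^{-\gamma\Phi}\le\sum_j\big(-\gamma V'-B+\gamma\lambda(\sigma-|\mu_j|^p)\big)\le-d(\gamma V'+B).$$

It follows that $\mathbb P[\Phi<dV']\le e^{-dB}$. Letting $V'$ increase to $A(B)$ proves (i).

Applying (i) with $B_d=\frac1d\log(1/\delta_d)$ and using the lower semicontinuity of $A$, we get $\liminf-\frac1d\log R_d(\delta_d)\ge A(B)$.

### A.3 The converse

We construct an experiment in which every learner has constant error, and then compare it with the true experiment.

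**A hard distribution.** Fix $\zeta\in(0,1)$. Let $Q^*$ attain (10), and put $Q:=(1-\zeta)Q^*+\zeta Q_0$. Then

$$\mathbb E_Q\nu^p>\sigma,\qquad D(Q)\le(1-\zeta)B,\qquad J(Q)\le A(B)+\zeta J(Q_0).\tag{11}$$

Since $G(Q^*,\cdot)$ is bounded above, (8) shows that $J(Q)=G(Q,w)$ for some odd $w$.

Let $\tilde Q$ be the law obtained from $Q$ by multiplying the pair $(\nu,K)$ by one independent uniform sign. Then $D(\tilde Q)\le D(Q)$ by convexity, and $G(\tilde Q,\cdot)=G(Q,\cdot)$ on odd functions. Put $g_k(t):=\mathbb E_{\tilde Q}[\phi_\nu(t)\mid K=k]$. These functions are concave and satisfy $g_{-k}(t)=g_k(-t)$. Therefore $w(k)$ maximizes $g_k$ for every $k$, including $k=0$ when $n$ is even.

The derivative of $-\log M_\nu(t)$ in $t$ is

$$\xi(\nu,t):=\frac{\nu\cosh t-\sinh t}{M_\nu(t)}\in[-1,1].$$

With $\bar\xi(k):=\mathbb E_{\tilde Q}[\xi(\nu,w(k))\mid K=k]$, the optimality condition for $w(k)$ reads

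$$|\bar\xi(k)|\le\alpha,\qquad\bar\xi(k)\,w(k)=\alpha|w(k)|.\tag{12}$$

**Two experiments.** Given $S$, the law of the training sample does not depend on $\mu$. We may therefore regard any learner as a random classifier $f$ drawn given $S$ alone.

Under $\mathbf P$, the $\mu_j$ are i.i.d. from $\pi_{\tilde Q}$, then $S_j\sim b_{\mu_j}$ independently, and then $f$ is drawn. This is the true training process with a prior on $\mu$.

Under $\mathbf Q$, the pairs $(\mu_j,S_j)$ are i.i.d. from $\tilde Q$, and $f$ is drawn in the same way. We also draw a test point $(yu,y)$. Given $(\mu,S,f)$, the label $y$ is uniform and the $u_j$ are independent of it and of each other, with tilted probabilities

$$\frac{1+\mu_ju_j}{2}\cdot\frac{e^{-w(S_j)u_j}}{M_{\mu_j}(w(S_j))}.$$

The mean of this law is $\xi(\mu_j,w(S_j))$. Averaging over $\mu$, we see that given $(S,f)$ the $u_j$ are independent with means $\bar\xi(S_j)$.

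**Every learner fails under $\mathbf Q$.** Let $\mathcal E$ be the event that $f$ errs on the test point, under attack if $\alpha>0$. We claim that $\mathbf Q(\mathcal E)\ge c:=(1-\alpha^2)/16$.

If $\alpha=0$, then $u$ is uniform given $(S,f)$, by (12). So $y$ is independent of $(yu,f)$, and $\mathbf Q(\mathcal E)\ge1/2$.

If $\alpha>0$, condition on $(S,f)$ and let $v$ be the weight vector of $f$. We may assume $v\ne0$. Put $Z:=\sum_jv_j(u_j-\bar\xi(S_j))$. By (12), $Z\le0$ implies $\mathcal E$. Each $u_j-\bar\xi(S_j)$ is centered, is bounded by $2$, and has variance at least $1-\alpha^2$. Expanding the fourth power gives $\mathbb EZ^4\le\frac4{1-\alpha^2}(\mathbb EZ^2)^2$. By Hölder's inequality, and then by Cauchy–Schwarz with $\mathbb EZ=0$,

$$\frac{(\mathbb EZ^2)^3}{\mathbb EZ^4}\le(\mathbb E|Z|)^2\le4\,\mathbb P[Z\le0]\,\mathbb EZ^2.$$

Hence $\mathbb P[Z\le0]\ge c$, which proves the claim.

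**Returning to the true test distribution.** The log-likelihood ratio of the tilted test law to the true one is

$$L:=\sum_j\big(-w(S_j)u_j-\log M_{\mu_j}(w(S_j))\big).$$

Under $\mathbf Q$ its terms are i.i.d. and bounded, and by (12) their mean is $J(Q)$. Define

$$Y:=\mathbf Q\big[\mathcal E\cap\{L\le d(J(Q)+\zeta)\}\ \big|\ \mu,S,f\big].$$

The true error of $f$ at $\mu$ is at least $Ye^{-d(J(Q)+\zeta)}$. By the law of large numbers, $\mathbb E_{\mathbf Q}Y\ge c-o(1)$. Since $Y\le1$, we obtain $\mathbf Q[Y\ge c/2]\ge c/2-o(1)$. Also $\mathbf Q[\mu\in\Theta_d]\to1$, by (11). So the event

$$\mathcal F:=\Big\{\mu\in\Theta_d,\ \ \operatorname{err}(f)\ge\frac c2\,e^{-d(J(Q)+\zeta)}\Big\}$$

has $\mathbf Q(\mathcal F)\ge c/2-o(1)$, uniformly over learners.

**Returning to the true training distribution.** On $(\mu,S,f)$, the log-likelihood ratio of $\mathbf Q$ to $\mathbf P$ is a sum of $d$ i.i.d. integrable terms with $\mathbf Q$-mean $D(\tilde Q)\le(1-\zeta)B$. It vanishes almost surely if $B=0$. In all cases it is at most $d(1-\zeta/2)B$ with $\mathbf Q$-probability tending to one. Therefore

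$$\mathbf P(\mathcal F)\ge\big(c/2-o(1)\big)\,e^{-d(1-\zeta/2)B}>\delta_d$$

for all large $d$.

So for every learner there is a $\mu\in\Theta_d$ at which the error is at least $\frac c2e^{-d(J(Q)+\zeta)}$ with probability greater than $\delta_d$. This gives $\limsup-\frac1d\log R_d(\delta_d)\le J(Q)+\zeta$. Letting $\zeta\to0$ and using (11) completes the proof. $\square$

## B Proof of Theorem 2

We need a version of Hoeffding's relative-entropy bound [10, Theorem 1] for unequal weights. The usual weighted inequality [10, Theorem 2] would give only $e^{-dm^2/2}$ below. Worst-case Chernoff bounds for a given list of ranges are studied in [11].

**Lemma 1.** *Let $v\ne0$, and suppose that $m:=\langle v,\mu\rangle/(\sqrt d\,\|v\|_2)\ge0$. Then $\mathbb P[\langle v,u\rangle\le0]\le(1-m^2)^{d/2}$.*

*Proof.* Scale $v$ so that $\|v\|_2^2=d$. We factor

$$M_\nu(x)=\frac{\sinh x}{x}\,(x\coth x-\nu x),$$

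where both factors are positive and are extended continuously to $x=0$. The expansions

$$\log\frac{\sinh x}{x}=\sum_{l\ge1}\log\Big(1+\frac{x^2}{\pi^2l^2}\Big),\qquad x\coth x=1+\sum_{l\ge1}\frac{2x^2}{x^2+\pi^2l^2}$$

show that these two functions are concave in $x^2$.

For $t>0$ put $x_j=tv_j$. The average of $x_j^2$ is $t^2$, and the average of $\mu_jx_j$ is $mt$. Apply Jensen's inequality to the first factors, and the AM–GM inequality followed by Jensen's inequality to the second factors. This gives

$$\mathbb Ee^{-t\langle v,u\rangle}=\prod_jM_{\mu_j}(x_j)\le\Big(\frac{\sinh t}{t}\Big)^d(t\coth t-mt)^d=M_m(t)^d.$$

Finally, $\inf_{t>0}M_m(t)=\sqrt{1-m^2}$. $\square$

**Part (i).** Note that $\|\mu\|_2^2=ds$. The quantity $\langle z,\mu\rangle$ is a sum of $nd$ independent signs with coefficients $\mu_j/n$, and its mean is $ds$. Hoeffding's inequality gives

$$\mathbb P\big[\langle z,\mu\rangle<(1-\eta)ds\big]\le e^{-n\eta^2ds/2}=\delta.\tag{13}$$

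Since $\|z\|_2\le\sqrt d$, Lemma 1 yields (5).

For (6) we use [12, Theorem 6.10]: a convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$. The norm $\|z\|_2$ is a convex, $2/\sqrt n$-Lipschitz function of the $nd$ training bits $(1+y^{(i)}x_j^{(i)})/2$. Also $\mathbb E\|z\|_2^2=dq$, where $q:=s+(1-s)/n\ge s$. So with probability at least $1-\delta$,

$$\|z\|_2\le\sqrt{dq}+2\eta\sqrt{ds}\le(1+2\eta)\sqrt{dq}.$$

Combining this with (13), Lemma 1 and the identity $r^2=s^2/q$ proves (6).

**Part (ii).** Conditioning on $u_j$ gives $\mathbb Ee^{-tS_ju_j}=\rho_t(\mu_j)$. Hence $\mathbb E\operatorname{err}(z)\le\prod_j\rho_t(\mu_j)$ for every $t>0$. With $T=\tanh t$,

$$\frac{\rho_t(\nu)}{\cosh^nt}=\frac{(1+\nu)(1-T\nu)^n+(1-\nu)(1+T\nu)^n}{2}=:P(\nu^2),$$

where $P$ is a real polynomial of degree at most $N:=\lceil n/2\rceil$. We show that all its roots are real.

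For $x>0$, the value $P(-x^2)=\operatorname{Re}[(1+ix)(1-iTx)^n]$ is a positive multiple of $\cos(n\arctan(Tx)-\arctan x)$. The angle starts at $0$ and tends to $(n-1)\pi/2$ as $x\to\infty$. It therefore passes through $(l-\frac12)\pi$ for $l=1,\dots,N-1$. So $P$ has $N-1$ distinct negative roots, and its remaining root, if any, is real as well.

Since $P>0$ on $[0,1]$, it follows that $\log P$ is concave there. Jensen's inequality now gives $\prod_j\rho_t(\mu_j)\le\rho_t(\sqrt s)^d$.

If all $\mu_j=\sqrt s$, then the $S_ju_j$ are i.i.d. and bounded, with positive mean. Cramér's theorem [13, Section 2.2] gives $(\mathbb E\operatorname{err}(z))^{1/d}\to\inf_{t>0}\rho_t(\sqrt s)$, so the base is optimal. $\square$

## C Proof of Theorem 3

Apply (6) with $\eta=d^{-1/4}$. On $\Theta_d$ the failure probability is at most $\delta_d=2e^{-ns\sqrt d/2}$, and $r^2$ is increasing in $s$. Theorem 1(ii) then gives $A(0)\ge H$.

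For the upper bounds, let $\pi$ be any symmetric law on $[-1,1]$ with second moment $s$. By (10) and symmetry,

$$A(0)\le\sup_w\ \mathbb E_{\pi\otimes b}\ \phi_\nu(w(K)).\tag{14}$$

Under $\pi\otimes b$ we have $\mathbb EK^2=n(1+(n-1)s)$.

**Strong features.** Take $\pi$ uniform on $\{\pm\sqrt s\}$. Since $\phi_\nu\le-\frac12\log(1-\nu^2)$,

$$A(0)\le-\tfrac12\log(1-s)=H+\tfrac12\log\Big(1+\frac{r^2}{ns}\Big).$$

As $r^2\le s$, this proves the additive bound. As $r^2\le2H$, it also gives $A(0)\le(1+\frac1{ns})H$, which proves the multiplicative bound when $s\ge1/(6\sqrt n)$.

**Weak features.** Let $|\nu|<1$, $T=\tanh t$ and $\psi:=-\log(1-\nu^2)$. Comparing power series,

$$-\log(1-\nu T)-\nu T\le T^2\big(-\log(1-|\nu|)-|\nu|\big)\le T^2\psi.$$

Since $\phi_\nu(t)=\frac12\log(1-T^2)-\log(1-\nu T)$, we obtain

$$\phi_\nu(t)\le\nu T-\frac{T^2}2-\frac{T^4}4+T^2\psi\le\nu T-\frac{T^2}2+\psi^2.\tag{15}$$

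Also $\psi^2\le\nu^4/(1-\nu^2)$, because $\log x\le(x-1)/\sqrt x$ for $x\ge1$.

Suppose $s<1/(6\sqrt n)$. Let $\pi$ have density proportional to $(1-\nu^2)^{\kappa-1}$, where $2\kappa+1=1/s$. Beta integrals give

$$\mathbb E\nu^2=s,\qquad\mathbb E[\nu\mid K]=\frac K{n+2\kappa},\qquad\mathbb E\big[\mathbb E[\nu\mid K]^2\big]=r^2,\qquad\mathbb E\frac{\nu^4}{1-\nu^2}=\frac{3s^2}{1-3s}.$$

Insert (15) into (14) and maximize over $T$ for each value of $K$. Using $s<1/6$ and $s^2\le r^2(s+1/n)$, we find

$$A(0)\le\frac{r^2}2+6s^2\le\big(1+12(s+1/n)\big)H\le\Big(1+\frac{14}{\sqrt n}\Big)H.$$

**Fixed $n$.** Take $\pi$ uniform on $\{\pm\sqrt s\}$ again. Then $\psi=-\log(1-s)$ is constant and $\mathbb E[\nu\mid K]=\sqrt s\tanh(K\operatorname{artanh}\sqrt s)$. For small $s$, the first inequality in (15) gives

$$A(0)\le\frac{s\,(\operatorname{artanh}\sqrt s)^2\,\mathbb EK^2}{2(1-2\psi)}.$$

As $s\to0$, both this expression and $H$ are asymptotic to $ns^2/2$. $\square$

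## D Proof of Theorem 4

The left side of (7) increases strictly from $\operatorname{artanh}(\alpha/a)$ to $\infty$ on the stated interval. So $w_\gamma$ is well defined and nondecreasing. Since $\sigma=0$, we may take $\lambda=0$ in (3). We use the identities $M_a(t)=\cosh(t-h)/\cosh h$ and $b_a(k)/b_a(-k)=e^{2hk}$.

**The best weights at $\nu=a$.** Fix $\gamma>0$ and $k>0$, and write $t=w(k)$. The values $\pm k$ contribute to $\mathbb E_ae^{-\gamma\phi_a(w(K))}$ a positive multiple of

$$e^{\gamma\alpha|t|}\big(e^{hk}M_a(t)^\gamma+e^{-hk}M_a(-t)^\gamma\big).$$

This is convex in $t$, and it is no larger at $|t|$ than at $-|t|$. For $t>0$ its derivative has the sign of

$$e^{-hk}M_a(-t)^\gamma\big(\tanh(h+t)+\alpha\big)-e^{hk}M_a(t)^\gamma\big(\tanh(h-t)-\alpha\big).$$

At $t=0$ this is nonnegative exactly when $a\tanh(hk)\le\alpha$. Otherwise it vanishes at the solution of (7). Hence $w_\gamma$ minimizes $\mathbb E_ae^{-\gamma\phi_a(w(K))}$ over odd $w$. The same sign computation with $\gamma=0$ shows that $w_0$ is the unique maximizer of the strictly concave function $w\mapsto\mathbb E_a\phi_a(w(K))$.

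**The worst bias is $\nu=a$.** Let $F(\nu,\nu'):=\mathbb E_\nu e^{-\gamma\phi_{\nu'}(w_\gamma(K))}$. We show that both partial derivatives are nonpositive at $\nu'=\nu\in[a,1)$. Put $h':=\operatorname{artanh}\nu\ge h$.

The function $\phi_\nu$ is increasing on $(-\infty,h'-\operatorname{artanh}\alpha]$, which contains the range of $w_\gamma$. So the integrand is nonincreasing in $K$. Since $b_\nu$ is stochastically increasing in $\nu$, we get $\partial_1F\le0$.

Next, take $k>0$ with $T:=\tanh w_\gamma(k)>0$. The values $\pm k$ contribute to $\partial_2F$ a positive multiple of

$$e^{-h'k}(1+\nu T)^{\gamma-1}-e^{h'k}(1-\nu T)^{\gamma-1}.$$

This is nonpositive if $h'k\ge\gamma\operatorname{artanh}(T\tanh h')$. That inequality holds at $h'=h$, by (7). It persists for $h'\ge h$, because $x\mapsto\operatorname{artanh}(T\tanh x)$ vanishes at $0$ and has decreasing derivative $T/(1+(1-T^2)\sinh^2x)$ on $[0,\infty)$. Values of $k$ with $w_\gamma(k)=0$ contribute nothing, so $\partial_2F\le0$.

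By continuity, $F(\nu,\nu)\le F(a,a)$ on all of $[a,1]$. Thus $(w_\gamma,a)$ is a saddle point for each $\gamma$, and taking the supremum over $\gamma$ gives the formula for $A(B)$.

For $B=0$, Jensen's inequality bounds each term of this supremum by $\mathbb E_a\phi_a(w_\gamma(K))\le\mathbb E_a\phi_a(w_0(K))$. Replacing $w_\gamma$ by $w_0$ can only decrease a term, and the resulting expression tends to $\mathbb E_a\phi_a(w_0(K))$ as $\gamma\to0$. This proves the formula for $A(0)$.

**Consequences.** The choice $w=0$ has value $0$, and $w_0$ is the unique maximizer. So $A(0)>0$ if and only if $w_0\ne0$, that is, if and only if $a\tanh(nh)>\alpha$.

For $\alpha=\gamma=0$, equation (7) rearranges to $\sinh(2t)=\sinh(2h)\tanh(hk)$, which is the stated formula. Its solution is strictly concave in $k\ge0$ and vanishes at $0$. When $n\ge3$ the set $\mathcal K$ has two positive elements, so $w_0$ is not linear on $\mathcal K$. Therefore

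$$\max_t\ \mathbb E_a\phi_a(tK)<A(0).$$

Finally, let $\mu_j=a$ for all $j$. By the strong law of large numbers and convexity, almost surely $\frac1d\sum_j\log M_a(tS_j)\to-\mathbb E_a\phi_a(tK)$ for all $t$. This limit is smooth and strictly convex, and it has its minimum at some $t>0$. The Gärtner–Ellis theorem [13, Section 2.3], applied given the training data, yields $-\frac1d\log\operatorname{err}(z)\to\max_t\mathbb E_a\phi_a(tK)$ almost surely. So the averaged classifier falls strictly short of $A(0)$. $\square$
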